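# A Short Convergence Proof for an SQP Method for Perfusion Identification in Hyperthermia

Claude

*Autonomous unpublished manuscript*

Gänzler, Volkwein and Weiser posed the identification of the perfusion in the bio heat transfer equation as a regularized least squares problem. For the version without a sign constraint on the perfusion, they proved the following. If a positive reference perfusion fits the data well enough, then there is a locally unique solution, and the SQP method started at the reference converges to it quadratically. The constants depend neither on the data nor on the reference. We give a short proof of this theorem for bounded Lipschitz domains of dimension at most three. It rests on one inequality for the Hessian of the Lagrangian, obtained from an explicit test function. The theorems of Brezzi and Kantorovich and the continuation argument of the original proof are not needed. Under the same smallness assumption, the solution is also the unique global minimizer.

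**AMS MSC:** 65N21, 49M15, 92C55

**Keywords:** Parameter identification, SQP methods, T-coercivity

## 1 Introduction

In regional hyperthermia a tumor is heated by microwaves. The temperature $u$ in the body $\Omega$ is modeled by the bio heat transfer equation

$$
-\operatorname{div}(\kappa\nabla u)+w(u-u_a)=f\ \text{ in }\Omega,\qquad \gamma\frac{\partial u}{\partial n}+u=g\ \text{ on }\Gamma=\partial\Omega. \tag{1}
$$

Here $u_a$ is the constant arterial temperature. The perfusion $w$ is unknown and has to be recovered from magnetic resonance data

$$
m\approx a(u-u_{\rm bas})+b(w-w_{\rm bas}).
$$

Gänzler, Volkwein and Weiser [7] minimize the misfit plus a Tikhonov term centered at a reference perfusion $w_{\rm ref}$, subject to (1). Their main result, [7, Theorem 3.1], concerns this problem without the constraint $w\ge0$. When the misfit of $w_{\rm ref}$ is small, it yields existence and local uniqueness of a solution and quadratic convergence of the SQP method. The proof in [7] inverts the optimality system by Brezzi's theorem and then applies Kantorovich's theorem. Second-order sufficiency is carried from the starting point to the limit by the perturbation lemma and a continuity argument along a path.

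In this article we derive the whole theorem from one inequality, which makes the Hessian of the Lagrangian coercive after a fixed linear change of the test function. The inequality holds on a ball around the starting point. Since the optimality system is quadratic, the remaining steps follow from exact Taylor formulas. Besides the basic inequalities for $H^1(\Omega)$, we quote only the Lax–Milgram lemma and the Lagrange multiplier rule. No result of [7] is used.

SQP methods for coefficient identification were studied in [9, 10]. For a recent analysis covering bilinear control problems we refer to [4], where a solution satisfying a second-order condition is assumed to be given. The techniques used below have the following sources.

- Proving invertibility with an explicit test operator is known as T-coercivity; see [3], and [2] for saddle point problems.
- Our test function adapts one used in [8, (2.22a)] for linear-quadratic control problems with the control eliminated.
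- Step (i) of our proof is the classical Newton–Mysovskikh argument [5]. Error bounds of the product form in step (ii) are familiar from finite-dimensional SQP theory [6, §12.4].
- An expansion of the Lagrangian with a small multiplier is used in [1] to certify global minima.

Our contribution is to arrange these ideas so that a single estimate gives invertibility, optimality and uniformity in $w_{\rm ref}$ at once.

Section 2 sets up the problem and proves the inequality. The theorem is stated and proved in §3, and §4 concludes.

## 2 Optimality conditions

Let $\Omega\subset\mathbf R^d$, $d\le3$, be a bounded Lipschitz domain. We assume that

- $\kappa$ is measurable and bounded, with $\kappa\ge\underline\kappa>0$ in $\Omega$ and on $\Gamma$;
- $\gamma>0$ and $u_a$ are constants;
- $f,m,u_{\rm bas},w_{\rm bas}\in L^2(\Omega)$, $g\in L^2(\Gamma)$ and $a,b\in L^\infty(\Omega)$;
- $W$ is a Hilbert space continuously embedded in $L^2(\Omega)$, and $w_{\rm ref}\in W$ satisfies $w_{\rm ref}\ge0$.

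This includes the piecewise $H^1$ regularization and the reference perfusions $w_{\rm ref}\ge\underline w>0$ of [7].

Put $V=H^1(\Omega)$, $Z=V\times W$ and $X=Z\times V$, with the Hilbert product norms. We write $\|\cdot\|$ for the norms of these spaces and their duals, and $|\cdot|_2$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Balls are closed.

We use three standard facts about $V$ (see [12]): the embedding $V\hookrightarrow L^4(\Omega)$, the boundedness of the trace $V\to L^2(\Gamma)$, and Friedrichs' inequality $\|v\|^2\le C\big(\int_\Omega|\nabla v|^2+\int_\Gamma v^2\big)$.

### 2.1 The optimal control problem

For $v,\phi\in V$ and $h\in W$ define

$$
\begin{aligned}
A(v,\phi)&=\int_\Omega(\kappa\nabla v\cdot\nabla\phi+w_{\rm ref}\,v\phi)+\frac1\gamma\int_\Gamma\kappa v\phi, & t(h,v,\phi)&=\int_\Omega hv\phi,\\
\ell(\phi)&=\int_\Omega f\phi+\frac1\gamma\int_\Gamma\kappa(g-u_a)\phi, & G(v,h)&=av+bh .
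\end{aligned}
$$

The weak form of (1) is $e(z)=0$, where $z=(u,w)$ and $e:Z\to V'$ is given by

$$
\langle e(z),\phi\rangle=A(u-u_a,\phi)+t(w-w_{\rm ref},u-u_a,\phi)-\ell(\phi).
$$

The identification problem, which is problem (17) of [7], reads

$$
\min\ J(z)=\tfrac12\,|a(u-u_{\rm bas})+b(w-w_{\rm bas})-m|_2^2+\tfrac12\|w-w_{\rm ref}\|^2\quad\text{subject to}\quad e(z)=0. \tag{P}
$$

By Friedrichs' inequality, $w_{\rm ref}\ge0$ and Hölder's inequality, there is a constant $K\ge1$, independent of $m$ and $w_{\rm ref}$, such that

$$
A(v,v)\ge K^{-1}\|v\|^2,\qquad |G\zeta|_2\le K\|\zeta\|,\qquad |t(h,v,\phi)|\le K\|h\|\|v\|\|\phi\| \tag{2}
$$

for all $\zeta\in Z$, $h\in W$ and $v,\phi\in V$. The form $A$ is also bounded. Its bound depends on $w_{\rm ref}$ but will enter no estimate.

The Lax–Milgram lemma gives a unique $y^0\in V$ with $A(y^0,\cdot)=\ell$, and $\|y^0\|\le K\|\ell\|$. As $\ell$ involves neither $m$ nor $w_{\rm ref}$, we may enlarge $K$, still independently of both, so that also

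$$
|t(h,y^0,\phi)|\le K\|h\|\|\phi\|. \tag{3}
$$

The state belonging to $w_{\rm ref}$ is $u^0=u_a+y^0$. We set

$$
z^0=(u^0,w_{\rm ref}),\qquad \mu=a(u^0-u_{\rm bas})+b(w_{\rm ref}-w_{\rm bas})-m,\qquad r=|\mu|_2 .
$$

### 2.2 The optimality system

For $x=(z,\lambda)\in X$ let $L(x)=J(z)+\langle e(z),\lambda\rangle$. In [7] the constraint is composed with the Riesz map, which gives the same Lagrangian. The first two derivatives of $L$ are

$$
F(x)=\begin{pmatrix}L_z(x)\\ e(z)\end{pmatrix}\in X',\qquad M(x)=F'(x)=\begin{pmatrix}L_{zz}(x)&e'(z)^*\\ e'(z)&0\end{pmatrix}.
$$

The Lagrange multiplier rule [11, §9.3] states that if $z$ is a local solution of (P) and $e'(z)$ is surjective, then $F(z,\lambda)=0$ for some $\lambda\in V$.

Let $x^0=(z^0,0)$. Increments in $X$ are written $\xi=(\zeta,p)$ with $\zeta=(v,h)$, and likewise with primes. By the definitions,

$$
L(x^0+\xi)=\tfrac12|\mu+G\zeta|_2^2+\tfrac12\|h\|^2+A(v,p)+t(h,y^0,p)+t(h,v,p).
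$$

From this cubic polynomial we read off $\langle F(x^0),\xi\rangle=(\mu,G\zeta)$ and

$$
M(x^0)[\xi,\xi']=(G\zeta,G\zeta')+\langle h,h'\rangle_W+A(v,p')+A(v',p)+t(h,y^0,p')+t(h',y^0,p). \tag{4}
$$

Let $Q(\xi)$ be the derivative of the cubic term, that is,

$$
\langle Q(\xi),\xi'\rangle=t(h',v,p)+t(h,v',p)+t(h,v,p').
$$

Then for all $x,\xi\in X$ we have the exact formula

$$
F(x+\xi)=F(x)+M(x)\xi+Q(\xi). \tag{5}
$$

Moreover, (2) gives

$$
\|F(x^0)\|\le Kr,\qquad \|Q(\xi)\|\le K\|\zeta\|\|\xi\|,\qquad \|M(x)-M(x^0)\|\le6K\|x-x^0\|. \tag{6}
$$

For the second bound, note that $\|Q(\xi)\|^2\le K^2(\|v\|^2\|p\|^2+\|h\|^2\|p\|^2+\|h\|^2\|v\|^2)$. For the third, $M(x)-M(x^0)=Q'(x-x^0)$ is a sum of six terms of the form $t$.

### 2.3 A coercivity estimate

Fix the constants

$$
\varepsilon=K^{-3},\qquad c=\frac1{4K^4},\qquad \omega=8K^5,\qquad R=\frac1{6\omega},
$$

and define $T:X\to X$ by

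$$
T(v,h,p)=(v+\varepsilon p,\ h,\ \varepsilon v-p).
$$

The map $T$ is bijective and $\|T\xi\|\le2\|\xi\|$, because on the pair $(v,p)$ it is $\sqrt{1+\varepsilon^2}$ times a reflection. The sign change of $p$ will cancel the indefinite terms in (4). The terms with $\varepsilon$ will produce the energies of $v$ and $p$.

**LEMMA 2.1** *Let $x=(z,\lambda)\in B(x^0,R)$. Then*

$$
M(x)[\xi,T\xi]\ge c\|\xi\|^2\qquad\text{for all }\xi\in X. \tag{7}
$$

*Consequently:*

*a) $M(x):X\to X'$ is bijective with $\|M(x)^{-1}\|\le\omega/K$. In particular, $e'(z)$ is surjective.*

*b) $L_{zz}(x)[\zeta,\zeta]\ge c\|\zeta\|^2$ whenever $e'(z)\zeta=0$.*

*Proof* Insert $\xi'=T\xi$ in (4). The terms $\pm A(v,p)$ and $\pm t(h,y^0,p)$ cancel, leaving

$$
M(x^0)[\xi,T\xi]=|G\zeta|_2^2+\|h\|^2+\varepsilon A(v,v)+\varepsilon A(p,p)+\varepsilon(G\zeta,G(p,0))+\varepsilon\,t(h,y^0,v).
$$

By (2), (3) and Young's inequality, the sum of the last two terms has absolute value at most

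$$
\tfrac12|G\zeta|_2^2+\tfrac12\|h\|^2+\tfrac12\varepsilon^2K^2(\|p\|^2+\|v\|^2).
$$

Since $\varepsilon/K-\varepsilon^2K^2/2=2c\le\frac12$, it follows that $M(x^0)[\xi,T\xi]\ge2c\|\xi\|^2$. By (6), replacing $x^0$ with $x$ costs at most $12KR\|\xi\|^2=c\|\xi\|^2$. This proves (7).

a) Let $\Phi\in X'$. By (7) and the Lax–Milgram lemma, there is a unique $\xi$ with $M(x)[\xi,T\eta]=\langle\Phi,T\eta\rangle$ for all $\eta\in X$. As $T$ is onto, this equation means $M(x)\xi=\Phi$. The choice $\eta=\xi$ gives $\|\xi\|\le(2/c)\|\Phi\|=(\omega/K)\|\Phi\|$. The second row of $M(x)$ shows that $e'(z)$ is onto.

b) For $\xi=(\zeta,0)$ the left side of (7) equals $L_{zz}(x)[\zeta,\zeta]+\varepsilon\langle e'(z)\zeta,v\rangle$, and the last term vanishes. $\square$

## 3 SQP method

**Algorithm 1** (Lagrange–Newton–SQP method) Start at $x^0=(u^0,w_{\rm ref},0)$. For $n=0,1,\dots$ solve

$$
M(x^n)\,\delta^n=-F(x^n) \tag{8}
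$$

and set $x^{n+1}=(z^{n+1},\lambda^{n+1})=x^n+\delta^n$.

*Remark 1* Equation (8) is the optimality system of the quadratic subproblem

$$
\min_\zeta\ L_z(x^n)\zeta+\tfrac12L_{zz}(x^n)[\zeta,\zeta]\quad\text{subject to}\quad e'(z^n)\zeta+e(z^n)=0.
$$

If $x^n\in B(x^0,R)$, this subproblem is strictly convex on its feasible set by Lemma 2.1 b), so its unique solution is $z^{n+1}-z^n$. All iterates will stay in this ball. Hence the Newton form and the quadratic programming form of the method in [7] coincide.

We can now prove [7, Theorem 3.1], with explicit constants.

**THEOREM 3.1** *Under the assumptions of §2, put $\rho=4\omega$ and $C_D=R/\rho$. These constants are independent of $m$ and $w_{\rm ref}$. If*

$$
r=|a(u^0-u_{\rm bas})+b(w_{\rm ref}-w_{\rm bas})-m|_2<C_D,
$$

*then* (P) *has a local solution $z^*\in B(z^0,\rho r)$, and this is the only local solution in $B(z^0,C_D\rho)$. Algorithm 1 is well defined and converges quadratically to $x^*=(z^*,\lambda^*)$, where $\lambda^*$ is the multiplier of $z^*$:*

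$$
\|x^{n+1}-x^*\|\le\omega\|x^n-x^*\|^2\qquad\text{for all }n\ge0.
$$

*Proof* The assumption on $r$ gives $2\omega r<R/2$ and $\omega^2r<1/24$.

(i) *The iterates converge.* We show by induction that $\delta^n$ exists and $\|\delta^n\|\le2^{-n}\omega r$. For $n=0$ this follows from Lemma 2.1 a) and (6). Suppose it holds up to $n$. Then $\|x^{n+1}-x^0\|\le2\omega r<R$, so Lemma 2.1 a) applies at $x^{n+1}$. By (5) and (8) we have $F(x^{n+1})=Q(\delta^n)$, and therefore

$$
\|\delta^{n+1}\|\le\omega\|\delta^n\|^2\le\omega^2r\,\|\delta^n\|\le\tfrac12\|\delta^n\|.
$$

Thus $x^n$ converges to some $x^*=(z^*,\lambda^*)$ with

$$
\|x^*-x^0\|\le2\omega r\le\rho r,\qquad F(x^*)=\lim_{n\to\infty} Q(\delta^n)=0.
$$

(ii) *Rate and uniqueness.* Let $\tilde x=(\tilde z,\tilde\lambda)$ be any zero of $F$. By (5) and (8),

$$
M(x^n)(x^{n+1}-\tilde x)=Q(\tilde x-x^n).
$$

Lemma 2.1 a) and (6) then give

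$$
\|x^{n+1}-\tilde x\|\le\omega\,\|z^n-\tilde z\|\,\|x^n-\tilde x\|. \tag{9}
$$

The choice $\tilde x=x^*$ yields quadratic convergence.

Now let $\tilde z$ be a local solution in $B(z^0,R)=B(z^0,C_D\rho)$. Lemma 2.1 a) at $(\tilde z,0)$ shows that $e'(\tilde z)$ is surjective, so $F(\tilde z,\tilde\lambda)=0$ for some $\tilde\lambda$. Whatever the size of $\tilde\lambda$, the factor $\omega\|z^n-\tilde z\|$ in (9) is at most $2\omega R=1/3$. Hence $x^n\to(\tilde z,\tilde\lambda)$, and so $\tilde z=z^*$.

(iii) *Optimality.* Let $z\in B(z^0,R)$ satisfy $e(z)=0$. Put $\zeta=z-z^*$, $\bar z=z^*+\zeta/2$ and $\bar x=(\bar z,\lambda^*)$. Then

$$
\|\bar x-x^0\|\le\tfrac12\|z-z^0\|+\|x^*-x^0\|\le R.
$$

Since $e$ is quadratic, $e'(\bar z)\zeta=e(z)-e(z^*)=0$. The function $L(\cdot,\lambda^*)$ is quadratic as well, with stationary point $z^*$ and constant Hessian $L_{zz}(\bar x)$. Lemma 2.1 b) therefore gives

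$$
J(z)-J(z^*)=L(z,\lambda^*)-L(z^*,\lambda^*)=\tfrac12L_{zz}(\bar x)[\zeta,\zeta]\ge\tfrac c2\|z-z^*\|^2. \tag{10}
$$

As $z^*$ is feasible and lies in the interior of $B(z^0,R)$, it is a strict local solution. $\square$

Estimate (10) also gives a conclusion that is not contained in [7].

**COROLLARY 3.2** *Under the assumptions of Theorem 3.1, $z^*$ is the unique global solution of* (P).

*Proof* Let $z=z^0+(v,h)$ be feasible with $J(z)\le J(z^*)$. By (10), $J(z^*)\le J(z^0)=r^2/2$, so $\|h\|\le r$. Testing $e(z)=0$ with $v$ gives

$$
A(v,v)=-t(h,y^0,v)-t(h,v,v).
$$

By (2) and (3), $\|v\|\le K^2r(1+\|v\|)$. Since $K^2r\le1/2$, we obtain $\|v\|\le2K^2r$. Hence $\|z-z^0\|\le3K^2r\le\rho r<R$, and (10) forces $z=z^*$. $\square$

*Remark 2* The regularity of $\Omega$ is used only through the three facts about $V$ listed in §2. If $w_{\rm ref}\ge\underline w$ for a fixed $\underline w>0$, Friedrichs' inequality can be dropped, because $A(v,v)\ge\min(\underline\kappa,\underline w)\|v\|^2$. The proof then applies to any bounded domain with the cone property and a bounded trace operator, with $K$ depending on $\underline w$.

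*Remark 3* As in [7, Theorem 3.1], the perfusion component $w^*$ of $z^*$ is not asserted to be nonnegative. If it is, Corollary 3.2 shows that $z^*$ is also the unique global solution of the problem with the constraint $w\ge0$.

## 4 Conclusion

For the identification problem without sign constraint and with small initial misfit, the theorem of Gänzler, Volkwein and Weiser follows from inequality (7) and exact Taylor formulas. The same inequality makes the SQP steps solvable and shows that their limit is a minimizer. The single error bound (9) gives both the quadratic rate and uniqueness in a ball that restricts only $z$. No estimate uses an upper bound on $w_{\rm ref}$, which is why the constants do not depend on it.
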